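# What Learned Weights Can Do to a Spectral Synchronization Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned rotation synchronization lets a network choose the edge weights of a connection Laplacian and reads the poses from its lowest eigenvectors. The weights are usually understood as selecting among the input measurements. We ask what they can do when every measurement is already within $\epsilon$ of the truth. For weights whose largest-to-smallest ratio is at most $\kappa$, we determine the order of the worst-case error on every connected graph. In dimension $d\ge3$ it is $\min\{1,\epsilon+\kappa^2\epsilon^4\}$ if the graph has two vertex-disjoint cycles. On all other graphs, and for $d=2$, it is $\epsilon$. At $\kappa$ of order $\epsilon^{-2}$ the weights can dictate the output. On a large complete graph with arbitrarily small random noise in $SO(3)$, with high probability they can produce any prescribed relative rotations among all but 37 scans. In contrast, the quaternion version of the layer always returns a normalized positive combination of the measurements composed along simple paths, which gives a sharp error bound for all weights.

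## 1. Introduction

Rotation synchronization estimates the orientations of $n$ scans from noisy relative rotations. The spectral method forms a weighted connection Laplacian, computes its lowest eigenvectors, and rounds their blocks to orthogonal matrices [19, 1]. Huang, Liang, Zhou, Xie, Guibas and Huang [14] made this procedure a differentiable layer whose weights are predicted by a network. They explain the resulting system as one that selects a subset of its input transformations.

For linear least squares this explanation is a theorem. Whatever the weights, the solution is a convex combination of the solutions given by spanning trees [4]. Hence no weighting can spoil a set of accurate measurements. The spectral layer is nonlinear, however, and its known error bounds deteriorate as the weights become uneven. Since a learned module may output any positive weights, it is natural to ask: *can the weights make the layer return rotations that the measurements do not support?*

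In this paper, we show that they can, and we determine when. A cycle whose weights have order $\epsilon^{-2}$ turns its small inconsistency into a penalty of order one. In three dimensions this penalty spares one axis, so the cycle multiplies the eigenvector blocks by an anisotropic positive definite matrix. Rounding removes one such factor. It does not remove a product of two that fail to commute, and longer products can realize any rotation.

We obtain three results. The first is the order of the worst-case error on every graph. For example, as the noise tends to zero, five scans are safe under all weights, while six pairwise matched scans are not. The second is that a constant number of scans can steer all the others to prescribed poses. The third is that the quaternion layer has neither behavior.

## 2. Related Works

Guarantees for spectral synchronization come in two kinds. The first assumes random noise and fixed weights, as in the blockwise bounds of Ling [16]. The second is deterministic and allows weights. Huang et al. [14] give a blockwise bound when the perturbation of the Laplacian is small compared with the algebraic connectivity. Doherty, Rosen and Leonard [5] bound the Frobenius error by a multiple of the ratio of these two quantities. Bandeira, Singer and Spielman [3] relate the low eigenvalues to frustration, and energy comparisons give mean-square bounds for weighted angular synchronization [10]. All of these deterministic bounds depend on the weights. To our knowledge, neither the worst case over weights nor the set of reachable outputs has been studied.

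The linear version of our question is classical. Stewart [20] and Todd [21] proved that weighted least squares solutions are bounded uniformly in the weights, and Ben-Tal and Teboulle [4] gave the convex hull description. See [11] for extensions. We show that the analogous bound for eigenvectors holds over $\mathbb C$ and $\mathbb H$, and we identify the graphs on which it fails over $SO(d)$. Quaternion formulations of synchronization, and the choice of signs along a spanning tree, are known [12, 13]. Dual quaternion spectral methods have also been analyzed recently [22]. What is new here is the guarantee for all weights.

Our proofs borrow the path expansion of a resolvent from Feenberg [8], the use of sign domains from Fiedler [9], the multiplicative stability of the polar factor from Li [15], and the dual certificate of rotation averaging (cf. [7]). Ballantine [2] showed that products of positive definite matrices give every matrix of positive determinant, which suggested our steering construction.

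## 3. Problem Statement and Approach Overview

### 3.1. Problem Statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ vertices, and let $d\ge2$. Each edge carries a weight $w_{ij}=w_{ji}>0$ and a measurement $R_{ij}=R_{ji}^T\in SO(d)$ of $R_i^\star R_j^{\star T}$. (Our $R_{ij}$ is the transpose of that in [14].) The connection Laplacian $L\in\mathbb R^{nd\times nd}$ is the symmetric matrix with
$$u^TLu=\sum_{\{i,j\}\in\mathcal E}w_{ij}|u_i-R_{ij}u_j|^2 .$$
Its eigenvalues are $\lambda_1\le\lambda_2\le\cdots$. We write $\overline L$ for the ordinary weighted Laplacian and $\overline\lambda_2$ for its second smallest eigenvalue.

The layer takes an orthonormal basis $U\in\mathbb R^{nd\times d}$ of the span of the lowest $d$ eigenvectors and splits it into $d\times d$ blocks $U_i$. It returns
$$\hat R_i=\mathrm{pol}(U_i),\qquad \mathrm{pol}(X):=X(X^TX)^{-1/2}.$$
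The output is *well defined* if $\lambda_d<\lambda_{d+1}$ and all $U_i$ are invertible. The products $\hat R_i\hat R_j^T$ then do not depend on the basis. With $\|\cdot\|$ the spectral norm, set
$$\mathrm{err}:=\max_{i,j}\|\hat R_i\hat R_j^T-R_i^\star R_j^{\star T}\|,$$
and set $\mathrm{err}:=2$ if the output is not well defined. Our lower bounds use only well-defined outputs. Let $\mathrm{Err}_d(\mathcal G,\epsilon,\kappa)$ be the supremum of $\mathrm{err}$ subject to
$$\|R_{ij}-R_i^\star R_j^{\star T}\|\le\epsilon\ \text{ on every edge},\qquad \max w/\min w\le\kappa .$$

### 3.2. Approach Overview

For the general upper bound, we change frames so that $L$ becomes a nearly scalar Laplacian plus a block diagonal penalty. The first-order effect of the penalty is symmetric, so rounding removes it. Graphs without two disjoint cycles are handled by a sign argument that does not involve the sizes of the weights. For the lower bound and for steering, we contract heavily weighted clusters to single vertices carrying matrix penalties. For quaternions, we use the fact that the diagonal entries of a Hermitian matrix are real scalars.

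## 4. Main Results

This section states the results. The proofs are deferred to the appendix.

### 4.1. Worst-Case Error

**Proposition 1.** *For $0<\epsilon\le\epsilon_0(n,d)$ and all $\kappa\ge1$,*
$$\mathrm{Err}_d(\mathcal G,\epsilon,\kappa)\asymp\begin{cases}\min\{1,\ \epsilon+\kappa^2\epsilon^4\}&\text{if $d\ge3$ and $\mathcal G$ has two vertex-disjoint cycles},\\[2pt] \epsilon&\text{otherwise}.\end{cases}$$
*The implied constants depend only on $n$ and $d$.*

Graphs without two disjoint cycles were classified by Lovász [17]. They include $K_5$, the wheels, and $K_{3,p}$. For $n\ge6$ they have at most $3n-6$ edges [6].

The general upper bound follows from a bound for each individual weight vector, in terms of a computable eigenvalue ratio.

**Proposition 2.** *Suppose every measurement has error at most $\epsilon$. For any positive weights,*
$$\mathrm{err}\le C(n,d)\big(\epsilon+(\lambda_d/\overline\lambda_2)^2\big).$$

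On complete graphs, the point of breakdown $\kappa\asymp\epsilon^{-2}$ does not move with the number of scans.

**Proposition 3.** *For all $n,d,\epsilon,\kappa$,*
$$\mathrm{Err}_d(K_n,\epsilon,\kappa)\le200\sqrt{d\kappa}\,\epsilon .$$
*If $d\ge3$, $6\mid n$ and $\epsilon\le\epsilon_0(d)$, then $\mathrm{Err}_d(K_n,\epsilon,\kappa)\ge c(d)\min\{1,\kappa^2\epsilon^4\}$.*

### 4.2. Reachable Outputs

Beyond this point, the weights can control the output even when the noise is random. Let $\mathcal G=K_n$ and
$$R_{ij}=R_i^\star\exp(\epsilon\xi_{ij})R_j^{\star T}\qquad(i<j).$$
Here the $\xi_{ij}$ are independent, with a common law whose support is the unit ball of skew-symmetric matrices.

**Proposition 4.** *For each $d\ge3$ there are constants $m$ and $\epsilon_0>0$, with $m=37$ when $d=3$, such that the following holds for all $n>m$. With probability at least $1-(1-\rho)^{\lfloor n/m\rfloor}$, where $\rho>0$ depends only on the noise law, there is a set $\mathcal A$ of $m$ vertices with this property:*

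*For every $0<\epsilon\le\epsilon_0$ and all targets $Q_i\in SO(d)$, $i\notin\mathcal A$, there are positive weights for which the output is well defined and*
$$\hat R_i\hat R_j^T=Q_iQ_j^T\qquad\text{for all }i,j\notin\mathcal A .$$
*These weights satisfy $\max w/\min w\le C(n,d)\,\epsilon^{-2}$. At the cost of a larger constant, $\lambda_{d+1}/\lambda_d$ can also be made to exceed any prescribed number.*

**Remark 1.** Taking $Q_i=R_i^\star$, the layer returns the exact ground truth outside $\mathcal A$ although no measurement need be exact. It can return any other configuration from the same measurements. By Proposition 3, the order $\epsilon^{-2}$ cannot be lowered.

### 4.3. Complex and Quaternion Layers

Let $\mathbb F\in\{\mathbb C,\mathbb H\}$, and give each edge a unit $q_{ij}=\overline{q_{ji}}\in\mathbb F$. Define the Hermitian matrix $L^{\mathbb F}$ by $u^*L^{\mathbb F}u=\sum w_{ij}|u_i-q_{ij}u_j|^2$. For a path $p=(i_0,\dots,i_k)$, put $q_p=q_{i_0i_1}\cdots q_{i_{k-1}i_k}$. Let $\mathcal P_{ij}$ be the set of simple paths from $i$ to $j$.

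For $d=2$, the layer of Section 3.1 is the same as normalizing the entries of a lowest eigenvector of $L^{\mathbb C}$. For $d=3$, the *quaternion layer* does this with $L^{\mathbb H}$. It lifts the measurements to unit quaternions, with arbitrary signs on a spanning tree. The other signs are chosen so that the product around each fundamental cycle has positive real part.

**Proposition 5.**

*(a) Suppose that $0\notin\mathrm{conv}\{q_p:p\in\mathcal P_{ij}\}$ for all $i\ne j$. For any positive weights, the lowest eigenspace of $L^{\mathbb F}$ is one-dimensional over $\mathbb F$. Its generator $u$ has no zero entry, and*
$$u_iu_j^{-1}=\sum_{p\in\mathcal P_{ij}}c_p\,q_p\qquad\text{with real }c_p>0 .$$

*(b) Let $\ell$ be the number of edges in a longest simple path, and suppose every measurement has angular error at most $\theta$. Assume $\ell\theta<\pi/2$ for $d=2$, or $(\ell+1)\theta<\pi$ for the quaternion layer. Then the supremum over all weights of the angular error of $\hat R_i\hat R_j^T$ equals the largest angular error of a composition of measurements along a path in $\mathcal P_{ij}$. In particular, it is at most $\ell\theta$.*

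## 5. Analysis of Results

**Comparison with existing bounds.** The table lists worst-case orders on a fixed graph. The energy argument is given for $d=2$ in [10], and it extends routinely to all $d$.

| Argument | Error bound | At $\kappa=\epsilon^{-3/2}$ |
|---|---|---|
| Eigenvector perturbation [14, 5] | $\kappa\epsilon$ | vacuous |
| Energy comparison [10] | $\sqrt\kappa\,\epsilon$ | $\epsilon^{1/4}$ |
| Proposition 1, first case (tight) | $\epsilon+\kappa^2\epsilon^4$ | $\epsilon$ |
| Proposition 1, second case, and Proposition 5 (tight) | $\epsilon$ | $\epsilon$ |

**The source of the extra error.** The term $\kappa^2\epsilon^4$ is caused by the spectral relaxation. The exact minimizer of the same weighted objective over rotations has error $O(\epsilon)$ for all weights (Remark 2 in Section B.2).

**Detecting failure.** The status vector of [14] uses the separation between $\lambda_3$ and $\lambda_4$. By Proposition 4, a large *relative* separation certifies nothing, even for accurate measurements. By Proposition 2, a small value of $\lambda_3/\overline\lambda_2$ does certify the output for such measurements.

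## 6. Conclusions

We have determined the order of the error that edge weights can cause in a spectral synchronization layer with accurate inputs. Over $\mathbb C$ and $\mathbb H$, the weights average the measurements along paths. Over $SO(d)$ with $d\ge3$, they can produce arbitrary poses outside a set of bounded size.

These results concern what the layer can express. We do not claim that training finds the weights of Proposition 4, and we have not optimized its constants. It would be interesting to find the least possible $m$, and to measure $\lambda_3/\overline\lambda_2$ in trained systems such as [14, 18].

## A. Overview

Section B.1 states three key lemmas, which are proved in Section B.7. Sections B.2 to B.6 prove the propositions. The proof of Proposition 1 uses Propositions 2 and 5, whose proofs use only the lemmas.

Replacing $R_{ij}$ by $O_i^TR_{ij}O_j$, with $O_i\in SO(d)$, conjugates $L$ and replaces $\hat R_i$ by $O_i^T\hat R_i$. We therefore assume $R_i^\star=I$ throughout. Using constant test vectors gives
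$$\lambda_d\le\frac{\epsilon^2}{n}\sum_{\mathcal E}w_{ij}.\tag{1}$$
Unless stated otherwise, $c$, $C$ and $O(\cdot)$ depend only on $n$ and $d$.

## B. Proofs of Propositions

### B.1. Key Lemmas

The first lemma is a form of Li's bound [15]. It does not involve the condition number of $X$.

**Lemma 1 (Rounding).** *If $X$ is invertible and $\|E\|\le\frac12$, then $\|\mathrm{pol}((I+E)X)-\mathrm{pol}(X)\|_F\le3\|E\|_F$.*

For the second lemma, partition $\mathcal V$ into clusters $\mathcal C_a$ that induce connected subgraphs. Let $a(i)$ be the cluster of $i$, and define $J$ by $(Jx)_i=x_{a(i)}$. Let $R_{ij}=\exp(\epsilon\xi_{ij})$, where $\xi_{ij}=-\xi_{ji}$ is skew-symmetric of norm at most one. Give the edges inside $\mathcal C_a$ weight $t_a/\epsilon^2$, where $\epsilon\le t_a\le\beta$. Give the edges between clusters weights in $[0,\beta]$. Define symmetric matrices $\Phi_a$ and $H$ by
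$$x^T\Phi_ax=\min_{(y_i)}\sum_{\text{edges in }\mathcal C_a}|y_i-y_j-\xi_{ij}x|^2,$$
$$x^THx=\sum_{\text{edges between clusters}}w_{ij}|x_{a(i)}-x_{a(j)}|^2+\sum_at_a\,x_a^T\Phi_ax_a .$$

**Lemma 2 (Contracting clusters).** *Let $z\in\{0,1\}$, and suppose $H+zJ^TJ\succeq\beta^{-1}I$. For small $\epsilon$,*
$$(L+zI)^{-1}=J(H+zJ^TJ)^{-1}J^T+O(\epsilon).$$
*The constants depend only on $n$, $d$ and $\beta$.*

The third lemma is the path expansion of [8], which remains valid over $\mathbb H$.

**Lemma 3 (Path expansion).** *Let $M=L^{\mathbb F}-\lambda I$ with $\lambda$ real, and suppose the principal submatrix $M_{\mathcal S}$ is positive definite. For $i,k\in\mathcal S$, we have $(M_{\mathcal S}^{-1})_{ik}=\sum_pc_pq_p$ with real $c_p>0$. The sum runs over the simple paths from $i$ to $k$ inside $\mathcal S$, and a one-vertex path has $q_p=1$.*

### B.2. Proof of Proposition 2

Scale the weights so that $\overline\lambda_2=1$, and put $\eta=\lambda_d$. Since $\mathrm{err}\le2$, we may assume that $\epsilon$ and $\eta$ are small.

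**Choice of frames.** Consider tuples of skew-symmetric matrices $x=(x_i)$ with $x_1=0$ and $\|x_i\|\le2n\epsilon$. Put
$$N_{ij}=e^{-x_i}R_{ij}e^{x_j},\qquad K_{ij}=\tfrac12(N_{ij}-N_{ij}^T),\qquad f_{ij}=K_{ij}+x_i-x_j .$$
Then $f_{ji}=-f_{ij}$ and $\|f_{ij}\|\le\epsilon+O(\epsilon^2)\le2\epsilon$.

Let $y$ solve $y_1=0$ and $\sum_jw_{ij}(y_i-y_j-f_{ij})=0$ for all $i$. Then $y_i=\sum_e\iota_ef_e$, where $\iota$ is the unit electrical flow from $i$ to $1$ with conductances $w$. This flow is acyclic, so it is a convex combination of simple paths. Hence $\sum_e|\iota_e|\le n-1$ and $\|y_i\|\le2n\epsilon$.

By Brouwer's theorem, the map $x\mapsto y$ has a fixed point. At this point
$$\sum_jw_{ij}K_{ij}=0\qquad\text{for all }i.\tag{2}$$
We replace $R_{ij}$ by $N_{ij}$, which changes each output by $O(\epsilon)$.

**Splitting the Laplacian.** Write $N_{ij}=I+K_{ij}-P_{ij}$, where $P_{ij}=\frac12(I-N_{ij})^T(I-N_{ij})\succeq0$. Then $K_{ij}=O(\epsilon)$ and $P_{ij}=O(\epsilon^2)$. Let $V$ be block diagonal with $V_i=\sum_jw_{ij}P_{ij}\succeq0$. Put $S=L-V$ and $L_0=\overline L\otimes I$. Expanding the squares gives
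$$u^T(S-L_0)u=-\sum_{\mathcal E}w_{ij}(u_i-u_j)^TP_{ij}(u_i-u_j)-2\sum_{\mathcal E}w_{ij}\,u_i^TK_{ij}u_j .$$
The first sum is $O(\epsilon^2)\,u^TL_0u$.

For the second sum, take a spanning tree of maximum weight. By (2), $wK$ is a circulation. It is therefore the sum, over non-tree edges $e$, of the constant flow $w_eK_e$ around the fundamental cycle $(i_1,\dots,i_k)$ of $e$. This cycle contributes $w_e\sum_su_{i_s}^TK_eu_{i_{s+1}}$, with cyclic indices.

Since $K_e$ is skew-symmetric, this contribution is unchanged when $u_{i_1}$ is subtracted from every $u_{i_s}$. Its absolute value is thus at most $C\epsilon\,w_e\sum_s|u_{i_s}-u_{i_{s+1}}|^2$. Every edge of the cycle has weight at least $w_e$. We conclude that
$$(1-C\epsilon)L_0\preceq S\preceq(1+C\epsilon)L_0.\tag{3}$$
In particular, $\ker S=\ker L_0$, $\|S^+\|\le2$ and $S^+=L_0^++O(\epsilon)$. Since $L\succeq S$, we also have $\lambda_{d+1}\ge\frac12>\eta$.

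**Expanding the eigenvectors.** Rescale so that $U^TU=nI$, and write $U=\mathbf 1\otimes X+Y$ with $\sum_iY_i=0$. We have
$$Y^TSY+\sum_iU_i^TV_iU_i=U^TLU\preceq n\eta I .$$
Thus $Y=O(\sqrt\eta)$. Since $X^TX=I-Y^TY/n$, every $U_i$ has singular values at least $\frac12$. The same inequality now gives $V=O(\eta)$.

Choose the basis with $X\succ0$. Then $LU=UM$ for a symmetric $M$ with $\|M\|=\eta$, and so $Y=S^+(YM-VU)$. This gives $Y=O(\eta)$, then $X=I+O(\eta^2)$, and finally
$$U_i=I-\sum_j\overline L^{\,+}_{ij}V_j+O(\epsilon\eta+\eta^2).$$
The first two terms form a symmetric matrix within $O(\eta)$ of $I$, whose polar factor is $I$. By Lemma 1, $\hat R_i=I+O(\epsilon\eta+\eta^2)$. Undoing the change of frames completes the proof. ∎

**Remark 2.** The first two steps need no assumption on $\eta$. For any stack $O=(O_i)$ of rotations, $\mathrm{tr}(O^TLO)=\mathrm{tr}(O^TSO)+\mathrm{tr}\,V$. By (3), the minimizers are exactly the constant stacks. In the original frames, the weighted least squares solution is therefore $(e^{x_i})$, whose error is $O(\epsilon)$.

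### B.3. Proof of Proposition 1

Take consistent measurements generated by rotating one scan by $Q$, where $\|Q-I\|=\epsilon$. The layer reproduces them, so $\mathrm{Err}\ge\epsilon$ on every graph. By (1) and $\overline\lambda_2\ge c\min w$, Proposition 2 gives $\mathrm{Err}\le C\min\{1,\epsilon+\kappa^2\epsilon^4\}$. For $d=2$, Proposition 5 gives $\mathrm{Err}\le C\epsilon$. Two claims remain.

#### B.3.1. Upper Bound without Two Disjoint Cycles

**Induced trees.** Let $\mathcal T\subsetneq\mathcal V$ induce a tree. Let $\mu$ be the least eigenvalue of the principal submatrix $\overline L_{\mathcal T}$, and let $f>0$ be a corresponding eigenvector. We claim that
$$\lambda_d<\mu.\tag{4}$$
Choose rotations $O_i$, $i\in\mathcal T$, with one of them equal to $I$ and $O_i=R_{ij}O_j$ on the edges of $\mathcal T$. Each $O_i$, and each $R_{ki}O_i$, is within $n\epsilon<1$ of $I$.

Pick $k\notin\mathcal T$ adjacent to $\mathcal T$. For $x\in\mathbb R^d$, define $\phi_i=f_iO_ix$ on $\mathcal T$, $\phi_k=sx$, and $\phi=0$ elsewhere. Then
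$$\phi^T(L-\mu I)\phi=-2s\sum_{i\in\mathcal T,\ i\sim k}w_{ki}f_i\,x^TR_{ki}O_ix+s^2(\overline L_{kk}-\mu)|x|^2 .$$
For small $s>0$ this is negative for all $x\neq0$. The min-max principle gives (4).

**Signs of a low eigenvector.** Let $Lu=\lambda u$ with $u\ne0$ and $\lambda\le\lambda_d$. Call a unit vector $a\in\mathbb R^d$ *clear* if $|a\cdot u_i|>n\epsilon|u_i|$ whenever $u_i\ne0$. We claim that for clear $a$, the numbers $a\cdot u_i$ cannot take both signs.

Suppose they do. The positive set and the negative set are disjoint, so one of them induces a forest. Replacing $a$ by $-a$ if necessary, assume it is the positive set. Let $\mathcal T$ be one of its components, and put $g_i=(O_ia)\cdot u_i>0$ for $i\in\mathcal T$.

Every neighbor $j\notin\mathcal T$ of a vertex $i\in\mathcal T$ has $a\cdot u_j\le-n\epsilon|u_j|$. Hence $(R_{ji}O_ia)\cdot u_j\le0$. Taking the inner product of the $i$th eigenvector equation with $O_ia$ gives
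$$(\overline L_{\mathcal T}g)_i=\lambda g_i+\sum_{j\notin\mathcal T,\ j\sim i}w_{ij}(R_{ji}O_ia)\cdot u_j\le\lambda g_i .$$
Thus $\mu\le\lambda\le\lambda_d$, contradicting (4).

**Directions of a low eigenvector.** A uniformly random unit vector $a$ fails to be clear with probability $O(\epsilon)$. It gives opposite signs to two nonzero blocks $u_i,u_j$ with probability $\angle(u_i,u_j)/\pi$. Therefore all these angles are $O(\epsilon)$. So there is a unit vector $b$ with
$$u_i=|u_i|\,(b+O(\epsilon))\qquad\text{for all }i.$$
If $u_i=0$, then $\sum_jw_{ij}\,b\cdot R_{ij}u_j=0$, which forces $u$ to vanish at every neighbor of $i$. By connectivity, $u$ has no zero block.

**Rounding.** If $u,u'$ are orthogonal eigenvectors of this kind, then
$$0=\sum_i|u_i||u_i'|\,(b\cdot b'+O(\epsilon)),$$
so $b\cdot b'=O(\epsilon)$. For small $\epsilon$, there cannot be $d+1$ such directions in $\mathbb R^d$. Hence $\lambda_d<\lambda_{d+1}$.

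Take eigenvectors as the columns of $U$. Their directions form a matrix within $O(\epsilon)$ of an orthogonal matrix $Q$. Thus $U_i=(I+O(\epsilon))QD_i$ with $D_i$ positive diagonal. Lemma 1 gives $\hat R_i=Q+O(\epsilon)$ for all $i$, as required.

#### B.3.2. Lower Bound with Two Disjoint Cycles

Let $d\ge3$. Grow the two cycles into connected clusters $\mathcal C_1,\mathcal C_2$ that partition $\mathcal V$. Let their sizes be $n_1,n_2$, and let $h$ be the number of edges between them. Set $\xi=0$ except on one edge of each cycle, where we use
$$\xi^{(1)}=e_1e_2^T-e_2e_1^T,\qquad \xi^{(2)}=e_1v^T-ve_1^T,\qquad v=(e_2+e_3)/\sqrt2 .$$
Neither edge is a bridge of its cluster. Hence $\Phi_a$ is a positive multiple of $\xi^{(a)T}\xi^{(a)}$, and the matrices $A=\Phi_1/n_1$ and $B=\Phi_2/n_2$ do not commute.

Use weight $1$ between the clusters and $t/\epsilon^2$ inside them. Here $\epsilon\le t\le t_0$, and $t_0$ is a small constant. Put $\alpha_a=h/n_a$ and $s=\alpha_1+\alpha_2$. At $t=0$, the pencil $(H,J^TJ)$ has eigenvalues $0$ and $s$, each of multiplicity $d$. For $t\le t_0$, its lowest $d$-dimensional invariant subspace therefore has a basis $X$ with blocks $X_a=n^{-1/2}I+O(t)$ such that
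$$n_1X_1^TX_1+n_2X_2^TX_2=I,\tag{5}$$
$$\alpha_1(X_1-X_2)+tAX_1=X_1M,\qquad \alpha_2(X_2-X_1)+tBX_2=X_2M\tag{6}$$
for some matrix $M$. By Lemma 2 with $z=1$ and the Davis–Kahan theorem, we may take $U=JX+O(\epsilon)$. In particular, the output is well defined.

By (5), the positive factors $(X_a^TX_a)^{1/2}$ commute. Therefore $Q:=\mathrm{pol}(X_2)\mathrm{pol}(X_1)^T$ is the polar factor of $T:=X_2X_1^{-1}$. Write $T=I+Y$, where $Y=O(t)$. Eliminating $M$ from (6) gives
$$sY+\alpha_1Y^2=t(A-B)+t(YA-BY).$$
Hence $Y=t(A-B)/s+O(t^2)$. Substituting this back and subtracting the transpose yields
$$T-T^T=\frac{2t^2}{s^2}(AB-BA)+O(t^3).$$
Writing $T=QP$ with $P$ symmetric, we have $T-T^T=(Q-I)P-P(Q^T-I)$. Since $\|P\|\le2$, it follows that $\|Q-I\|\ge ct^2$. Thus $\mathrm{err}\ge ct^2-C\epsilon$.

Now take $t=\min\{t_0,\kappa\epsilon^2\}$. If $t\ge\epsilon$, the last bound and $\mathrm{Err}\ge\epsilon$ give $(1+C)\,\mathrm{Err}\ge ct^2$. If $t<\epsilon$, then $\mathrm{Err}\ge\epsilon\ge t^2$. In both cases $\mathrm{Err}\ge c'\min\{1,\epsilon+\kappa^2\epsilon^4\}$. ∎

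### B.4. Proof of Proposition 3

**Mean-square bound.** Scale the weights into $[1,\kappa]$, and put $\sigma=\sqrt\kappa\,\epsilon$. We may assume $0<\sqrt d\,\sigma\le1/100$. By (1), $\lambda_d\le n\sigma^2/2$. For any $u$ with block mean $\bar u$,
$$n\sum_i|u_i-\bar u|^2=\sum_{i<j}|u_i-u_j|^2\le2u^TLu+2n\epsilon^2|u|^2 .\tag{7}$$
Hence $\lambda_{d+1}\ge n/2-n\epsilon^2>\lambda_d$.

Let $u$ be an eigenvector with eigenvalue $\lambda\le\lambda_d$ and $|u|^2=n$. Then $|\bar u|\le1$. Put $r_i=|u_i-\bar u|$. By (7), $\sum_ir_i^2\le3n\sigma^2$, so at least $2n/3$ vertices have $r_j\le3\sigma$.

**Uniform bound.** We show that $\max_ir_i\le20\sigma$. The interval $(10\sigma,20\sigma]$ contains at least $4\sigma/\epsilon$ disjoint intervals of the form $(t-2\epsilon,t]$. Choose one that contains at most $n\epsilon/(4\sigma)$ of the $r_j$.

Suppose $\mathcal S=\{i:r_i>t\}$ is nonempty. For $i\in\mathcal S$, put $\phi_i=(u_i-\bar u)/r_i$ and $g_{ij}=\phi_i\cdot(u_i-R_{ij}u_j)$. The eigenvector equation gives
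$$\sum_{i\in\mathcal S}\sum_{j\ne i}w_{ij}g_{ij}=\lambda\sum_{i\in\mathcal S}\phi_i\cdot u_i\le n\sigma^2\sum_{i\in\mathcal S}(1+r_i)\le\frac n{100}\sum_{i\in\mathcal S}r_i.\tag{8}$$

For $j\notin\mathcal S$ we have $|u_j|\le2$, so $g_{ij}\ge r_i-r_j-2\epsilon$. This is at least $r_i/2$ if $r_j\le3\sigma$, nonnegative if $r_j\le t-2\epsilon$, and at least $-2\epsilon$ otherwise. Therefore
$$\sum_{j\notin\mathcal S}w_{ij}g_{ij}\ge nr_i/3-n\sigma/2 .$$

For $i,j\in\mathcal S$, put $\psi=\phi_i-R_{ij}\phi_j$. Then
$$g_{ij}+g_{ji}=\tfrac12(r_i+r_j)|\psi|^2+\psi\cdot(I-R_{ij})\bar u\ge t|\psi|^2-\epsilon|\psi|\ge-\frac{\epsilon^2}{4t}.$$
These pairs contribute at least $-|\mathcal S|n\sigma/80$ in total. The left side of (8) is thus at least $n\sum_{\mathcal S}(r_i/3-\sigma)\ge\frac n5\sum_{\mathcal S}r_i$, a contradiction.

Apply the uniform bound to each of the lowest $d$ eigenvectors. This gives $\sqrt n\,U_i=X+Y_i$, with $\|Y_i\|_F\le20\sqrt d\,\sigma\le\frac15$ and
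$$X^TX=I-\tfrac1n\sum_iY_i^TY_i\succeq\tfrac{24}{25}I.$$
Lemma 1 with $E=Y_iX^{-1}$ gives $\|\hat R_i-\mathrm{pol}(X)\|\le63\sqrt d\,\sigma$. The upper bound follows.

**Lower bound.** Take the instances from Section B.3 on $K_6$, and replace each vertex by $k$ copies. Edges between copies of different vertices inherit their weight and measurement. Edges between copies of one vertex get the minimum weight and measurement $I$.

On vectors that are constant across copies, the new Laplacian acts as $kL$. On the orthogonal complement, its eigenvalues are $k(\overline L_{ii}+\min w)$. These exceed $k\lambda_d$, because $\lambda_d\le\overline L_{ii}$ by testing with vectors supported at $i$. The error is therefore the same as on $K_6$. ∎

### B.5. Proof of Proposition 4

Call a finite family in $\mathbb R^{d\times d}$ *surrounding* if $0$ lies in the interior of its convex hull. This property survives small perturbations, positive rescaling of members, addition of members, and right multiplication by a common invertible matrix.

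**Products of projectors.** For each $j\le d$, choose unit vectors $b_1=e_j,b_2,\dots,b_k$ whose consecutive inner products are positive and whose convex hull has $0$ in its interior. For $d=3$, four vectors suffice: normalize and rotate
$$(-2,-5,-1),\quad(2,-1,0),\quad(2,1,0),\quad(-2,5,1).$$
These sum to zero, span $\mathbb R^3$, and have consecutive inner products $1,3,1$.

The product $(b_pb_p^T)\cdots(b_1b_1^T)$ is a positive multiple of $b_pe_j^T$. Since $d\ge3$, an orthonormal basis of $b_p^\perp$ can be covered by pairs of its vectors. So $b_pb_p^T$ is a product of matrices $I-\Pi$, each $\Pi$ an orthogonal projector of rank two. For $d=3$ one factor is enough.

We obtain, for each $j$, a sequence of rank-two projectors $\Pi_{j,1},\Pi_{j,2},\dots$ such that the family
$$T_{j,s}=(I-\Pi_{j,s})\cdots(I-\Pi_{j,1}),$$
taken over all $j$ and $s$, is surrounding.

**The set $\mathcal A$.** Let $\mathcal A$ consist of a vertex $v$ and a triangle $\mathcal C_{j,s}$ for each $\Pi_{j,s}$. For $d=3$ this gives $m=1+3\cdot4\cdot3=37$. Treat $\{v\}$ and the triangles as clusters, and put $\mathcal C_{j,0}=\{v\}$.

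Give one edge from $\mathcal C_{j,s-1}$ to $\mathcal C_{j,s}$ weight $\delta^s$. Give all other edges between clusters weight $\gamma$, with $\gamma=0$ for now. Let the reference pattern $\xi^0$ vanish except on one edge of each $\mathcal C_{j,s}$, where $\xi^{0T}\xi^0=\Pi_{j,s}/4$. Then $\Phi_{j,s}=\Pi_{j,s}/12$. Set $t_{j,s}=12\delta^{s-1}$.

The resulting matrix $H$ is positive definite. Indeed, a null vector is a constant $x$ with $T_{j,s}x=x$ for all $j,s$, and some convex combination of the $T_{j,s}$ is zero.

Let $\Gamma$ be the block column of $H^{-1}$ indexed by $v$. Its block $\Gamma_v=\Gamma_{j,0}$ is positive definite. Solving the equations $(H\Gamma)_{j,s}=0$ from the far end of each chain gives
$$\Gamma_{j,s}=W_{j,s}\Gamma_{j,s-1},\qquad W_{j,s}=\big(I+\delta^{-1}\Pi_{j,s}+\delta(I-W_{j,s+1})\big)^{-1},$$
where $W=I$ beyond the end of the chain. Inductively $0\prec W_{j,s}\preceq I$, and so $W_{j,s}\to I-\Pi_{j,s}$ as $\delta\to0$. Hence $\Gamma_{j,s}\Gamma_v^{-1}\to T_{j,s}$.

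Fix $\delta>0$ so small that the blocks of $\Gamma$, which are all invertible, form a surrounding family. Then fix $\gamma>0$ so small that both properties persist.

Let $L_{\mathcal A}$ be the connection Laplacian of the weighted graph on $\mathcal A$ alone. We apply Lemma 2 with $z=0$, noting that $H$ is continuous in $\xi$. There are an open neighborhood $\Omega$ of $\xi^0$ and $\epsilon_0>0$, depending only on $d$, with the following property. If $\xi|_{\mathcal A}\in\Omega$ and $\epsilon\le\epsilon_0$, then $L_{\mathcal A}\succeq cI$, and the blocks $(L_{\mathcal A}^{-1})_{av}$ are as close as we wish to the corresponding blocks of $\Gamma$.

Each of $\lfloor n/m\rfloor$ disjoint ordered $m$-sets has its noise pattern in $\Omega$ with some probability $\rho>0$, independently. We take any successful set as $\mathcal A$. The rest of the proof is deterministic.

**Attaching the other scans.** Choose $o\notin\mathcal A$, and let $\mathcal F=\mathcal V\setminus(\mathcal A\cup\{o\})$. For $i\in\mathcal F$ and $a\in\mathcal A$, put
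$$Z_{ia}=R_{ia}(L_{\mathcal A}^{-1})_{av}R_{vo}.$$
A surrounding family $(Z_a)$ has a strictly positive convex combination equal to zero, and the linear map $p\mapsto(\sum p_a,\sum p_aZ_a)$ is onto. Each family $(Z_{ia})_a$ is uniformly close to one fixed surrounding family. Hence there are $r=r(d)>0$ and affine functions $p_{ia}$ such that, for $\|X\|\le2r$,
$$p_{ia}(X)\ge r,\qquad\sum_ap_{ia}(X)=1,\qquad\sum_ap_{ia}(X)Z_{ia}=X.\tag{9}$$

Given matrices $X_i$ with $\|X_i\|\le2r$ and a small $\tau>0$, set
$$w_{ia}=\tau\,p_{ia}(X_i)\quad(i\in\mathcal F,\ a\in\mathcal A),\qquad w_{ov}=\tau^2 .$$
Give all edges not yet weighted the weight $\tau^4$. The estimates below are uniform in $\epsilon$ and in the $X_i$.

Let $D$ be $L$ with the block row and column of $o$ deleted. With $\Theta_{ia}=p_{ia}(X_i)R_{ia}$,
$$D=\begin{pmatrix}L_{\mathcal A}+O(\tau)&-\tau\Theta^T\\-\tau\Theta&\tau I+O(\tau^4)\end{pmatrix}.$$
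Taking a Schur complement shows that $D\succeq\frac\tau2I$ for small $\tau$. By interlacing, $\lambda_{d+1}\ge\tau/2$, while $\lambda_d\le\overline L_{oo}\le2\tau^2$. Block elimination and (9) also show that $D^{-1}(e_v\otimes R_{vo})$ has blocks
$$(L_{\mathcal A}^{-1})_{av}R_{vo}+O(\tau)\quad(a\in\mathcal A),\qquad X_i+O(\tau)\quad(i\in\mathcal F).\tag{10}$$

Write $LU=UM$ with $\|M\|\le2\tau^2$, and let $U'$ be $U$ without the block $U_o$. Then
$$DU'=\tau^2(e_v\otimes R_{vo})U_o+U'M+O(\tau^4).$$
It follows that $U'=O(\tau)$ and $U_o^TU_o=I-O(\tau^2)$. Choose the unique orthonormal basis with $U_o\succ0$. It depends continuously on $(X_i)$, and $U_o=I+O(\tau^2)$. Now
$$U'=\tau^2D^{-1}(e_v\otimes R_{vo})+O(\tau\|U'\|)+O(\tau^3).$$
By (10), $U'=O(\tau^2)$, and so the blocks of $\tau^{-2}U'$ also have the form (10). In particular, the $U_a$ are invertible, and $\tau^{-2}U_i=X_i+O(\tau)$ on $\mathcal F$.

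**Hitting the target exactly.** Fix $\tau=\tau(n,d)$ so small that this last error is at most $r$. The continuous map
$$X_i\mapsto X_i-\tau^{-2}U_i+rQ_iQ_o^T\qquad(i\in\mathcal F)$$
sends the product of the balls $\|X_i-rQ_iQ_o^T\|\le r$ into itself. By Brouwer's theorem it has a fixed point, at which $U_i=\tau^2rQ_iQ_o^T$. Thus $\hat R_i=Q_iQ_o^T$ on $\mathcal F$, and $\hat R_o=I$.

All weights lie between $c$ and $C\epsilon^{-2}$. Finally, $\lambda_{d+1}/\lambda_d\ge1/(4\tau)$, and $\tau$ may be decreased at will. ∎

### B.6. Proof of Proposition 5

**(a)** Let $\lambda$ be the least eigenvalue, so that $M=L^{\mathbb F}-\lambda I$ is positive semidefinite and singular. Choose a maximal set $\mathcal S$ with $M_{\mathcal S}\succ0$. Its complement $\mathcal Z$ is nonempty. The Schur complement of $M_{\mathcal S}$ in $M$ is positive semidefinite, and its diagonal vanishes by maximality. It is therefore zero.

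By Lemma 3, its entry at distinct $z,z'\in\mathcal Z$ equals $-\sum_pc_pq_p$ with $c_p>0$. The sum runs over the simple paths from $z$ to $z'$ whose interior lies in $\mathcal S$. If $|\mathcal Z|\ge2$, connectivity provides a pair for which such a path exists. By hypothesis that entry is nonzero, a contradiction.

So $\mathcal Z=\{z\}$, the kernel of $M$ is one-dimensional, and $u_{\mathcal S}=-M_{\mathcal S}^{-1}M_{\mathcal Sz}u_z$. By Lemma 3,
$$u_i=\Big(\sum_{p\in\mathcal P_{iz}}c_pq_p\Big)u_z\ne0\qquad(i\ne z).$$
Since $u$ has no zero entry, $M_{\mathcal V\setminus\{j\}}\succ0$ for every $j$. The same formula therefore holds with $j$ in place of $z$.

**(b)** For $d=2$, every $q_p$ makes an angle at most $\ell\theta<\pi/2$ with $1$.

For quaternions, consider the lift $q^0$ in which every edge makes an angle at most $\theta/2$ with $1$. A cycle has at most $\ell+1$ edges, so its product under $q^0$ has positive real part. The lift chosen by the layer thus differs from $q^0$ by signs whose product around every fundamental cycle is $+1$. Such signs have the form $s_is_j$ and do not affect the output rotations. We may therefore use $q^0$, for which every $q_p$ makes an angle at most $\ell\theta/2<\pi/2$ with $1$.

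In both cases (a) applies. Let $\varphi<\pi/2$ be the largest angle between $1$ and a $q_p$ with $p\in\mathcal P_{ij}$. The cone of elements within angle $\varphi$ of $1$ is convex, so it contains $u_iu_j^{-1}$. This proves the upper bound.

For equality, extend an extremal path $p$ to a spanning tree. Give the tree weight one, and let all other weights tend to zero. The limiting lowest eigenspace is one-dimensional and satisfies $u_iu_j^{-1}=q_p$. Continuity of this eigenspace completes the proof. ∎

### B.7. Proofs of Key Lemmas

**Proof of Lemma 1.** Since $\mathrm{pol}(YQ)=\mathrm{pol}(Y)Q$ for orthogonal $Q$, we may assume $X\succ0$. Put $A=I+E$, and write $AX=PW$ with $P\succ0$ and $W=\mathrm{pol}(AX)$. Transposing gives $WX=PA^{-T}$. Adding the two identities yields
$$P(W-I)+(W-I)X=(A-I)X+P(A^{-T}-I).$$
Use an orthonormal eigenbasis of $P$ on the left and one of $X$ on the right. Each entry of $W-I$ is then a convex combination of the corresponding entries of $A-I$ and $A^{-T}-I$. Hence
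$$\|W-I\|_F\le\|E\|_F+\|A^{-1}-I\|_F\le3\|E\|_F.\qquad∎$$

**Proof of Lemma 2.** First consider one cluster with at least two vertices. Its unit-weight connection Laplacian is $L_a=B^TB$, where $B=B_0+B_1$ and
$$(B_0u)_{ij}=u_i-u_j,\qquad(B_1u)_{ij}=(I-R_{ij})u_j=-\epsilon\xi_{ij}u_j+O(\epsilon^2)|u_j| .$$
The lowest $d$ eigenvalues of $L_a$ are $O(\epsilon^2)$, and the others are at least $c$. By the Davis–Kahan theorem, some orthogonal matrix $G_a=I+O(\epsilon)$ maps the constant vectors onto the span of the lowest $d$ eigenvectors.

Let $u=\mathbf 1\otimes x$ with $|x|=1$, and put $\tilde u=u-B_0^+B_1u$. Then
$$B\tilde u=(I-B_0B_0^+)B_1u+O(\epsilon^2).$$
Since $B_0^T(I-B_0B_0^+)=0$, this gives
$$L_a\tilde u=O(\epsilon^2),\qquad\tilde u^TL_a\tilde u=\epsilon^2x^T\Phi_ax+O(\epsilon^3).$$
Also $L_aG_au=O(\epsilon^2)$ and $G_au-\tilde u=O(\epsilon)$. Therefore
$$(G_au)^TL_a(G_au)=\tilde u^TL_a\tilde u+(G_au-\tilde u)^TL_a(G_au+\tilde u)=\epsilon^2x^T\Phi_ax+O(\epsilon^3).$$

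Let $G=\bigoplus_aG_a$, with $G_a=I$ for singletons. Split $G^T(L+zI)G$ according to the range of $J$ and its orthogonal complement. The edges inside clusters contribute only to the diagonal blocks. In the coordinates $x\mapsto Jx$, the first diagonal block is the quadratic form $H+zJ^TJ+O(\epsilon)$. The off-diagonal blocks are $O(1)$. The second diagonal block is at least $(c/\epsilon)I$, because $t_a\ge\epsilon$.

Block inversion now gives
$$G^T(L+zI)^{-1}G=J(H+zJ^TJ)^{-1}J^T+O(\epsilon).$$
Since $G=I+O(\epsilon)$, the lemma follows. ∎
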